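# THE EFFECTIVE SAMPLE SIZE OF SMOTE IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synthetic Minority Over-sampling Technique (SMOTE) is widely believed to preserve the mean of the minority class. We determine the asymptotic variance and bias of the SMOTE mean in high dimensions. Suppose that $n$ observations have $d\gg\log^4 n$ i.i.d. sub-Gaussian features with kurtosis $\kappa$, and that $K=o(n)$ neighbors are used. Then averages over an unlimited synthetic sample fluctuate like averages over only $K(n/K)^{2/(\kappa+1)}$ real observations, up to a logarithmic factor that we compute with its constant. For normal data this is $\sqrt{nK}$. If the features are skewed, the SMOTE mean also has a bias whose norm grows like $\sqrt{\log(n/K)}$. For standard normal data and fixed $K$, the polynomial loss begins exactly when $d$ reaches the order $\log n$. As a consequence, SMOTE can turn an asymptotically optimal classifier into one that is no better than guessing.

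2020 *Mathematics Subject Classification.* Primary 62G20; Secondary 62G30, 62H30, 60F10.

*Key words and phrases.* SMOTE, order statistics, effective sample size, hubness, imbalanced data.

## 1. Introduction

SMOTE [4] balances a training set by adding points on the segments that join minority observations to their nearest neighbors. A learning algorithm then treats these points as real and computes means, frequencies and losses from them. The procedure therefore relies on synthetic averages being about as accurate as real ones.

Kamalov [12] used order statistics to prove that, on the real line, a SMOTE point $Z$ satisfies $\mathbb E[Z]\to\mathbb E[X]$, and proposed higher dimensions as the next problem. The accepted view in high dimensions is that SMOTE leaves the class means unchanged [2, 11]. We show that it can damage them severely.

Let $M$ be the mean of an unlimited synthetic sample built from $n$ observations with $K=o(n)$ neighbors. Suppose for now that the $d\gg\log^4n$ features are i.i.d. and sub-Gaussian, with variance $1$, skewness $\gamma$ and kurtosis $\kappa$. The sample mean has mean squared error $d/n$. We prove two principal results about $M$.

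(1) **Loss of Sample Size** (Theorem 3.5). For an explicit sequence $n_*$,

$$\mathbb E\|M-\mathbb EM\|^2\sim\frac{d}{4n_*},\qquad n_*\asymp K\Big(\frac nK\Big)^{\frac2{\kappa+1}}\Big(\log\frac nK\Big)^{\frac{\kappa-1}{2\kappa+2}}.$$

The same $n_*$ governs other marginal statistics, such as values of the distribution function. For normal data and the default $K=5$, their central limit theorem has rate $n^{1/4}(\log n)^{1/8}$ instead of $n^{1/2}$.

(2) **Divergence of the Expected Value** (Theorem 3.9). The bias satisfies

$$\|\mathbb E[Z]-\mathbb E[X]\|^2=\Big(\frac{\gamma^2}{2(\kappa+3)}+o(1)\Big)\log\frac nK.$$

For skewed features it tends to infinity, even when $d\ll n$ and the sample mean is consistent.

Neither effect is removed by any choice of $K=o(n)$. We also locate the dimension at which the polynomial loss begins (Theorem 3.7) and give its consequences for two standard classifiers (Corollary 3.10).

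On the line, SMOTE is controlled by the spacings of order statistics. In high dimensions each observation orders the sample by distance from itself, and these orderings are correlated. We study the joint behavior of their lowest order statistics, and then reduce every marginal SMOTE average to a sum of independent terms.

## 2. SMOTE

This section fixes the algorithm and reviews the closest earlier work.

### 2.1. SMOTE Algorithm

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^d$ with a density. Let $\mathcal N_i$ be the set of indices of the $K$ nearest neighbors of $X_i$ among the other observations, in the Euclidean norm.

> **Algorithm 1** One SMOTE point [4]
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$.
> 2. Draw $j$ uniformly from $\mathcal N_i$, and $\theta$ uniformly from $[0,1]$.
> 3. Return $Z=(1-\theta)X_i+\theta X_j$.

Let $D_j=\#\{i:j\in\mathcal N_i\}$ be the in-degree of $X_j$. The SMOTE mean is

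$$M=\mathbb E[Z\mid X_1,\dots,X_n]=\sum_{j=1}^n\pi_jX_j,\qquad \pi_j=\frac1{2n}+\frac{D_j}{2nK}.\tag{2.1}$$

If every in-degree were $K$, then $M$ would equal the sample mean $\bar X$.

### 2.2. Existing Literature on the Theory of SMOTE

The moments and density of $Z$ are studied in [8, 9]. Convergence of $Z$ in fixed dimension is proved in [12, 13, 19]. Ahmad et al. [1] and Xia and Klusowski [22] bound the error of learning from SMOTE data by a sampling term plus a term of order $(K/n)^{1/d}$, up to logarithms. The second term does not vanish once $d$ is of order $\log n$. On the basis of such bounds and of experiments, [22] already cautions against SMOTE in high dimensions. Lyu et al. [15] bound the bias of a loss from below under a non-cancellation hypothesis.

The closest work in subject is that of Blagus and Lusa [2]. Their high-dimensional calculations treat the neighbor as an independent draw from the minority distribution. Their conclusion that the means are unchanged is the one reported in the recent survey [11]. We find that the bias of each coordinate does tend to zero, but that these biases add up. To our knowledge, the rate of the sampling variance of SMOTE averages in high dimensions has not been determined before.

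The underlying mechanism is hubness: points near the center of a high-dimensional sample are neighbors of many others [18]. Describing neighbor counts through correlated normal limits of the distances goes back to Newman, Rinott and Tversky [16, 17]. In fixed dimension, by contrast, the normalized second moment of the mass of a Voronoi cell has a limit of at most $2$ [7].

The bivariate normal calculation behind our exponent is familiar from the theory of concomitants of order statistics [5, 14]. Here it has to be transferred to the actual neighbor graph, with $n$, $d$ and $K$ growing together, and then to averages whose weights depend on the points being averaged.

## 3. Main results

Fix a random variable $\xi$ with a density such that $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb Ee^{c\xi^2}<\infty$ for some $c>0$. Put $\gamma=\mathbb E\xi^3$ and $\kappa=\mathbb E\xi^4>1$. Let

$$X=(\sigma_1\xi_1,\dots,\sigma_d\xi_d),\qquad T=\sum_k\sigma_k^2,\qquad r=\sum_k\sigma_k^4,$$

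where the $\xi_k$ are independent copies of $\xi$, $\sigma_k>0$ and $\max_k\sigma_k=1$. SMOTE commutes with translations, rotations and dilations, so this model includes every nondegenerate normal distribution. We have $r\le T$, and $r=T=d$ when the features are identically distributed.

The quantities $d$, $\sigma_k$ and $K$ may depend on $n$. Write $L=\log n$ and $N=n/K$. Except in Theorem 3.7, we assume throughout that

$$N\to\infty,\qquad r/L^4\to\infty.\tag{3.1}$$

Define

$$\rho=\frac{\kappa-1}{\kappa+3},\qquad \beta=\frac1{1+\rho}\in\Big(\frac12,1\Big),\qquad c_N=\frac{(1+\rho)^{3/2}}{(1-\rho)^{1/2}}(4\pi\log N)^{\beta-1},$$

and

$$n_*=\frac{n^{2\beta-1}}{c_N}\left(\frac{\Gamma(K+1)}{\Gamma(K+\beta)}\right)^2\asymp KN^{2/(\kappa+1)}(\log N)^{1-\beta}.\tag{3.2}$$

In particular, $n_*=o(n)$.

Below, $X,X',Y$ are independent copies of $X$, and $\bar\Phi$ is the standard normal tail function. For a random vector $F$ we write $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. Constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. We first recall three classical tools.

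**Lemma 3.1.**

(a) (Bernstein [20, Theorem 2.8.2]) *If $F_1,\dots,F_d$ are i.i.d. with a fixed sub-exponential distribution and $a\in\mathbb R^d$, then with probability at least $1-n^{-30}$,*

$$\Big|\sum_ka_k(F_k-\mathbb EF_k)\Big|\le C\big(\|a\|\sqrt L+\|a\|_\infty L\big).$$

(b) (Cramér; see [10]) *Let $\zeta_k$ be independent and centered, with $\sum_k\mathbb E\zeta_k^2=1$ and $|\mathbb E\zeta_k^j|\le\frac12j!\,\tau^{j-2}\mathbb E\zeta_k^2$ for all $j\ge3$. As $\tau\to0$, we have $\mathbb P(\sum_k\zeta_k>t)\sim\bar\Phi(t)$ uniformly for $t\le o(\tau^{-1/3})$.*

(c) (Efron–Stein [3, Theorem 3.1]) *If $F$ is a square-integrable function of $X_1,\dots,X_n$, and $F^{(l)}$ is a function of the observations other than $X_l$, then $\operatorname{Var}F\le\sum_l\mathbb E\|F-F^{(l)}\|^2$.*

Ordering points $y$ by increasing distance from $x$ is the same as ordering them by decreasing values of the score

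$$S(x,y)=\frac{T-\|y\|^2+2\langle x,y\rangle}{\sqrt{(\kappa+3)r}}=\sqrt\rho\,A(y)+\sqrt{1-\rho}\,W(x,y),$$

where

$$A(y)=\frac{T-\|y\|^2}{\sqrt{(\kappa-1)r}},\qquad W(x,y)=\frac{\langle x,y\rangle}{\sqrt r}.$$

The term $A(y)$ is common to all the orderings.

**Lemma 3.2.** *There are $\varepsilon_n\to0$, a set of typical points $x$, and a set of typical pairs $(x,x')$ of such points, each of probability at least $1-n^{-20}$, with the following property. Each of the variables*

$$G=A(Y),\qquad W(x,Y),\qquad S(x,Y),\qquad \frac{S(x,Y)+S(x',Y)}{\sqrt{2+2\rho}}$$

*satisfies*

$$|\mathbb P(G>t)-\bar\Phi(t)|\le\varepsilon_n\bar\Phi(t)+n^{-20}\quad\text{for all }t\in\mathbb R.\tag{3.3}$$

*Proof.* Write $x_k=\sigma_k\eta_k$, $x'_k=\sigma_k\eta_k'$ and $Y_k=\sigma_k\xi_k$. Put $b_k=\sigma_k^2/\sqrt r$, so that $\sum b_k^2=1$ and $b_k\le r^{-1/2}$. Each of the four variables has the form

$$\sum_kb_k\big(\alpha_k\xi_k+\alpha(\xi_k^2-1)\big),$$

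where $\alpha$ is a constant and $\alpha_k$ is a fixed linear function of $(\eta_k,\eta'_k)$. Its variance is $\sum b_k^2F(\eta_k,\eta_k')$ for a polynomial $F$ of degree at most two. In all four cases $F$ has mean $1$ when $(x,x')=(X,X')$. By Lemma 3.1(a), the variance is $1+O(\sqrt{L/r})=1+o(1/L)$ outside an event of probability $n^{-30}$.

For $z\ge C$,

$$\mathbb P\big(\max_k\sigma_k^2|\eta_k|>z\big)\le C\sum_ke^{-cz^2/\sigma_k^4}\le Cre^{-cz^2}.$$

So outside another event of probability $n^{-30}$, every summand has standard deviation at most $C\sqrt{(L+\log r)/r}=o(L^{-3/2})$. Call points and pairs typical if they avoid these events.

On the two-dimensional space spanned by $\xi$ and $\xi^2-1$, the sub-exponential norm is equivalent to the standard deviation. After normalization, Lemma 3.1(b) therefore applies with $\tau=o(L^{-3/2})$. The normalization changes $\bar\Phi(t)$ by a factor $1+o(1)$ for $t\le7\sqrt L$, which proves (3.3) in that range. For larger $t$, both probabilities are below $n^{-20}$ by monotonicity. □

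Next we pass from scores to ranks. Define

$$U(x,y)=\mathbb P\big(\|Y-x\|\le\|y-x\|\big),\qquad \chi_u(y)=\mathbb P\big(U(X,y)\le u\big),$$

$$J(u,v)=\mathbb E[\chi_u(Y)\chi_v(Y)]=\mathbb P\big(U(X,Y)\le u,\ U(X',Y)\le v\big).$$

For every $x$, the rank $U(x,Y)$ is uniform on $[0,1]$. The neighbors of $X_i$ are the points that give the $K$ lowest order statistics of $U(X_i,X_j)$, $j\ne i$. The relevant ranks lie between

$$u_-=\frac1{N\log N}\qquad\text{and}\qquad u_+=\frac{\log^2N}{N}.$$

**Lemma 3.3.**

(a) *Uniformly for $u,v\in[u_-,u_+]$, we have $J(u,v)\sim c_N(uv)^\beta$.*

(b) *For fixed $q\in[2,4]$, we have $\mathbb E\chi_{u_+}(Y)^q\le N^{-q/(1+(q-1)\rho)+o(1)}$.*

(c) *There is $\omega=N^{-2\beta+o(1)}$ such that $\mathbb P(U(x,Y)\le u_+,\,U(x',Y)\le u_+)\le\omega$ for all typical pairs.*

*Proof.* Let $t_u=\bar\Phi^{-1}(u)$. By (3.3), there is $\delta\to0$ such that, for typical $x$ and $u\in[u_-,u_+]$,

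$$S(x,y)>t_{(1-\delta)u}\ \Longrightarrow\ U(x,y)\le u\ \Longrightarrow\ S(x,y)>t_{(1+\delta)u}.\tag{3.4}$$

All these thresholds are asymptotic to $\sqrt{2\log N}$. Any two of them differ by $O(\log\log N/\sqrt{\log N})=o(1)$.

Put $f_t(a)=\bar\Phi\big((t-\sqrt\rho\,a)/\sqrt{1-\rho}\big)$. Since $W$ is symmetric, (3.3) gives, for typical $y$,

$$\mathbb P(S(X,y)>t)=(1+o(1))f_t(A(y))+O(n^{-20}).$$

The functions $f_tf_{t'}$ and $f_t^q$ are increasing with values in $[0,1]$. By integrating (3.3) over their level sets, we may replace $A(Y)$ in their expectations by a standard normal variable $G$. The cost is again a factor $1+o(1)$ and a term $O(n^{-20})$.

Now $\mathbb E[f_t(G)f_{t'}(G)]=\mathbb P(G_1>t,G_2>t')$ for standard normal variables with correlation $\rho$. Suppose that $t\to\infty$ and $t-t'\to0$. Substituting $(t+z_1/t,\,t'+z_2/t)$ in the integral of the bivariate density and using dominated convergence, we obtain

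$$\mathbb P(G_1>t,G_2>t')\sim\frac{(1+\rho)^2}{2\pi t^2\sqrt{1-\rho^2}}\,e^{-\beta(t^2+t'^2)/2}.$$

Together with $e^{-t_u^2/2}\sim\sqrt{2\pi}\,t_uu$ and (3.4), this proves (a).

For $\lambda\ge0$, Chernoff's bound gives $f_t(a)\le\exp(\lambda^2(1-\rho)/2-\lambda t+\lambda\sqrt\rho\,a)$. The choice $\lambda=t/(1+(q-1)\rho)$ yields

$$\mathbb Ef_t(G)^q\le\exp\Big(-\frac{qt^2}{2(1+(q-1)\rho)}\Big),$$

which proves (b).

The event in (c) implies $S(x,Y)+S(x',Y)>2t$, where $t=t_{2u_+}$. By (3.3), its probability is at most $2e^{-\beta t^2}+n^{-20}=N^{-2\beta+o(1)}$. □

We can now describe the in-degrees. Let

$$h(y)=\mathbb E[D_1\mid X_1=y],\qquad H=\mathbb Eh(X)^2,$$

and note that $\mathbb Eh(X)=K$. Let $i^+$ be the index of the $(K+1)$-th nearest neighbor of $X_i$. If a member of $\mathcal N_i$ is deleted from the sample, $i^+$ replaces it. Let $Q$ be the number of ordered pairs $i\ne i'$ such that $1\in\mathcal N_i\cap\mathcal N_{i'}$ and $i^+=(i')^+$.

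The next lemma says that the in-degree of a hub is essentially determined by its position, and that the points which use it have mostly different replacements.

**Lemma 3.4.**

(a) *$H\sim nK^2/n_*$. In particular, $H=n^2N^{-2\beta+o(1)}$ and $K^2=o(H)$.*

(b) *$\mathbb E(D_1-h(X_1))^2=o(H)$.*

(c) *$\mathbb EQ=o(H)$.*

(d) *There are $2<p<q\le4$ such that $n(\mathbb Eh(X)^q)^{p/q}=o((nH)^{p/2})$.*

*Proof.* (a) Let $B$ and $B'$ be independent copies of the $K$-th order statistic of $m$ uniform variables, where $n-3\le m\le n-1$. The beta integral and Chernoff's bound give

$$\mathbb EB^\beta\sim\frac{\Gamma(K+\beta)}{\Gamma(K)n^\beta}\asymp N^{-\beta},\qquad \mathbb P(B>u_+/2)=O(N^{-10}).\tag{3.5}$$

The second bound also holds for the $(K+1)$-th order statistic. We have $u_-^\beta=o(N^{-\beta})$ and $(B+u_-)^\beta\le B^\beta+u_-^\beta$. Applying Lemma 3.3(a) on $\{u_-\le B,B'\le u_+\}$ for a lower bound, and on $\{B,B'\le u_+/2\}$ for an upper bound, we get

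$$\mathbb EJ(B,B')\sim\mathbb EJ(B+u_-,B'+u_-)\sim c_N(\mathbb EB^\beta)^2.\tag{3.6}$$

Finally, $1\in\mathcal N_2$ exactly when $U(X_2,X_1)$ is below the $K$-th order statistic of $U(X_2,X_j)$, $j\ge3$. Thus $h(y)=(n-1)\mathbb E\chi_B(y)$ with $m=n-2$, and $H=(n-1)^2\mathbb EJ(B,B')$. This proves (a).

(b) Condition on $X_1,X_2,X_3$. Put $u=U(X_2,X_1)$ and $v=U(X_3,X_1)$, and let

$$\mathcal B=\{y:U(X_2,y)<u\},\qquad\mathcal B'=\{y:U(X_3,y)<v\}.\tag{3.7}$$

These balls have masses $u$ and $v$. If $1\in\mathcal N_2\cap\mathcal N_3$, each contains fewer than $K$ of the points $X_4,\dots,X_n$. The cases in which $\max(u,v)>u_+$ or $(X_2,X_3)$ is not typical contribute $O(N^{-10})$ to the probability of this event.

In the remaining case, $\mathcal B'\setminus\mathcal B$ has mass at least $v-\omega\ge v-u_-$. The count in $\mathcal B'\setminus\mathcal B$ is stochastically decreasing in the count in $\mathcal B$. The events that these two counts are below $K$ are therefore negatively correlated, and their joint probability is at most $\mathbb P(B>u)\,\mathbb P(B'>v-u_-)$, with $m=n-3$. By (3.6),

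$$\mathbb ED_1(D_1-1)\le n^2\big(\mathbb EJ(B,B'+u_-)+O(N^{-10})\big)=(1+o(1))H.$$

Since $\mathbb ED_1=K=o(H)$ and $\mathbb E(D_1-h(X_1))^2=\mathbb ED_1^2-H$, part (b) follows.

(c) By (3.5), the pairs in which a replacement has rank above $u_+$ contribute $O(n^2N^{-10})$ to $\mathbb EQ$. The others contribute at most $n^3$ times the probability that

$$1\in\mathcal N_2\cap\mathcal N_3,\qquad 2^+=3^+=4,\qquad U(X_i,X_j)\le u_+\ \text{ for } i\in\{2,3\},\ j\in\{1,4\}.$$

Up to probability $n^{-20}$, the pair $(X_2,X_3)$ is typical. Given such a pair, the last condition has probability at most $\omega^2$.

Fix $X_1,\dots,X_4$ satisfying it, and define the balls (3.7) with $u=U(X_2,X_4)$ and $v=U(X_3,X_4)$. Each ball must then contain a prescribed number, $K-1$ or $K-2$, of the points $X_5,\dots,X_n$. We claim that this has probability at most $C/K$.

We may assume $K\ge8$. If $\min(u,v)<1/(2N)$, one of the counts has mean at most $K/2$, and Chebyshev's inequality proves the claim. Otherwise the count in $\mathcal B$ is binomial with variance at least $cK$. Since $v-\omega\ge1/(4N)$, the same is true of the count in $\mathcal B'\setminus\mathcal B$, conditionally on the points that lie in $\mathcal B$. A binomial variable with variance at least $cK$ takes any given value with probability at most $C/\sqrt K$. The claim follows.

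Since $\beta>1/2$, we conclude that

$$\mathbb EQ\le Cn^3\omega^2/K+O(n^2N^{-10})=n^2N^{1-4\beta+o(1)}=o(H).$$

(d) We have $h\le n(\chi_{u_+}+O(N^{-10}))$. By Lemma 3.3(b) and $n\ge N$,

$$\frac{n(\mathbb Eh^q)^{p/q}}{(nH)^{p/2}}\le N^{\,1-\frac p2+p\beta-\frac p{1+(q-1)\rho}+o(1)}.$$

Along $q=p$, the exponent vanishes at $p=2$ and has derivative $-2(\beta-\frac12)^2<0$ there. Take $p$ slightly above $2$, and then $q$ slightly above $p$. □

We now turn to the first principal result. Fix a measurable function $\varphi$ with $|\varphi(t)|\le C(1+|t|)$, and consider the vector of synthetic marginal averages

$$M_\varphi=\Big(\sigma_k\,\mathbb E\big[\varphi(Z_k/\sigma_k)\mid X_1,\dots,X_n\big]\Big)_{k\le d}.$$

With $\xi'$ an independent copy of $\xi$, put

$$\psi(a,b)=\int_0^1\varphi((1-\theta)a+\theta b)\,d\theta,\qquad g_0(b)=\mathbb E\psi(\xi,b)-\mathbb E\psi(\xi,\xi'),\qquad V=\mathbb Eg_0(\xi)^2.$$

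For $\varphi(t)=t$ we have $M_\varphi=M$ and $V=1/4$. Indicator functions give the marginal distribution functions. The corresponding vector of real averages has variance $\operatorname{Var}(\varphi(\xi))\,T/n$.

**Theorem 3.5.** *Under (3.1),*

$$\frac{n_*}{T}\operatorname{Var}M_\varphi\to V,\qquad\text{and}\qquad \frac{n_*}{T}\|M_\varphi-\mathbb EM_\varphi\|^2\to V\ \text{ in probability}.$$

*If all $\sigma_k=1$, then each coordinate of $\sqrt{n_*}\,(M_\varphi-\mathbb EM_\varphi)$ converges in distribution to the centered normal law with variance $V$.*

*Proof.* Define the vectors $\Psi(x,y)=(\sigma_k\psi(x_k/\sigma_k,y_k/\sigma_k))_k$ and $g(y)=(\sigma_kg_0(y_k/\sigma_k))_k$. Then

$$F:=nKM_\varphi=\sum_i\sum_{j\in\mathcal N_i}\Psi(X_i,X_j).$$

We will show that $F$ fluctuates like $\sum_jh(X_j)g(X_j)$.

*Step 1: near orthogonality.* For distinct $i,j\ne1$, put

$$R(i,j)=\Psi(X_i,X_1)-\Psi(X_i,X_j)-g(X_1).$$

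If $1,i,j,i',j'$ are distinct, then $R(i,j)$ and $R(i',j')$ are independent and centered given $X_1$. Hence their inner product has mean zero. Let $\varepsilon=C\sqrt{L/r}$, and let $\mathcal E$ be the event that, for all admissible choices of distinct indices,

$$\|\Psi(X_i,X_j)\|^2\le CT,\qquad \big|\|g(X_i)\|^2-VT\big|\le\varepsilon T,$$

$$|\langle g(X_i),g(X_j)\rangle|\le\varepsilon T,\qquad|\langle R(i,j),R(i',j')\rangle|\le\varepsilon T.$$

Each of these quantities is a sum of i.i.d. sub-exponential variables with weights $\sigma_k^2$. Lemma 3.1(a), the inequality $r\le T$ and a union bound give $\mathbb P(\mathcal E^c)\le n^{-20}$.

All moments of $\|\Psi(X,Y)\|/\sqrt T$ and $\|g(X)\|/\sqrt T$ are bounded. The sums below involve $O(n^2)$ such vectors, and $h\le n$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ therefore contributes $O(n^{-6}T)$ to the second moments below and $O(n^{-6}T^2)$ to the fourth moment in Step 4. We omit these terms.

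*Step 2: deletion of one observation.* Let $F^{(1)}$ be the sum $F$ computed from the sample without $X_1$, and let $\mathcal I=\{i:1\in\mathcal N_i\}$. Then

$$F-F^{(1)}-h(X_1)g(X_1)=\sum_{j\in\mathcal N_1}\Psi(X_1,X_j)+(D_1-h(X_1))g(X_1)+\sum_{i\in\mathcal I}R(i,i^+).$$

Among the $D_1^2$ pairs $(i,i')\in\mathcal I^2$, the indices $1,i,i^+,i',(i')^+$ fail to be distinct for at most $3D_1+Q$ pairs. On $\mathcal E$, the squared norm of the right side is thus at most

$$CT\big(K^2+(D_1-h(X_1))^2+D_1+Q+\varepsilon D_1^2\big).$$

By Lemma 3.4, its expectation is $o(HT)$.

Let $\nu=\mathbb E[h(X)g(X)]$ and $\zeta_j=h(X_j)g(X_j)-\nu$. Lemma 3.1(c), applied to the symmetric statistic $F-\sum_jh(X_j)g(X_j)$, gives

$$\mathbb E\Big\|F-\mathbb EF-\sum_j\zeta_j\Big\|^2=o(nHT).\tag{3.8}$$

*Step 3: the variance.* We have $\|\nu\|^2\le CK^2T=o(HT)$ and $\mathbb E[h(X)^2\|g(X)\|^2]=(V+o(1))HT$. By (3.8), $\operatorname{Var}F=(V+o(1))nHT$. Since $nH/(nK)^2\sim1/n_*$, the first assertion follows.

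*Step 4: convergence in probability.* Independent centered variables $W_j$ satisfy $\mathbb E|\sum W_j|^s\le2\sum\mathbb E|W_j|^s$ for $1\le s\le2$ [21]. With $s=p/2$, Lemma 3.4(d) shows that $\sum_jh(X_j)^2/(nH)\to1$ in probability. Hence

$$\sum_j\|\zeta_j\|^2=(V+o_P(1))nHT.$$

Centering a kernel in each variable does not increase its $L^2$ norm. Therefore

$$\mathbb E\Big(\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle\Big)^2\le2n^2\,\mathbb E\big[h(X_1)^2h(X_2)^2\langle g(X_1),g(X_2)\rangle^2\big]=o(n^2H^2T^2).$$

Together with (3.8), these estimates prove the second assertion.

*Step 5: the normal limit.* If all $\sigma_k=1$, the coordinates are exchangeable. Each coordinate of the remainder in (3.8) then has second moment $o(nH)$, and each coordinate of $\sum_j\zeta_j$ has variance $(V+o(1))nH$. By Hölder's inequality, a coordinate of $\zeta_1$ has $p$-th absolute moment at most $C(\mathbb Eh^q)^{p/q}$. Lemma 3.4(d) is therefore Lyapunov's condition. □

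The exponent $2/(\kappa+1)$ equals $5/7$ for uniform features and $1/2$ for normal features, and it tends to zero as the kurtosis grows. Keeping the original observations in the training set does not repair the loss.

**Corollary 3.6.** *Let $\hat\mu$ be the mean of the $n$ observations together with $m\ge cn$ SMOTE points, and let $\lambda=m/(n+m)$. Under (3.1),*

$$\operatorname{Var}\hat\mu\sim\frac{\lambda^2T}{4n_*},\qquad\text{so that}\qquad\frac{\operatorname{Var}\hat\mu}{\operatorname{Var}\bar X}\to\infty.$$

*Proof.* Given the data, $\hat\mu$ has mean $(1-\lambda)\bar X+\lambda M$ and variance at most $\max_j\|X_j\|^2/n$. The expectation of the latter and $\operatorname{Var}\bar X$ are both $O(T/n)=o(T/n_*)$. Now apply Theorem 3.5. □

Some growth of the dimension is necessary for these conclusions. The next theorem, in which (3.1) is not assumed, shows that the critical order for a polynomial loss is $\log n$.

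**Theorem 3.7.** *Let $K$ be fixed.*

(a) *For every distribution on $\mathbb R^d$ with a density and finite variance, $\operatorname{Var}M\le KC^d\operatorname{Var}\bar X$, where $C$ is absolute. The factor is $n^{o(1)}$ if $d=o(\log n)$.*

(b) *For every $c>0$ there is $\alpha>0$ such that, if $X$ is standard normal and $d\ge c\log n$, then $\operatorname{Var}M\ge n^\alpha\operatorname{Var}\bar X$ for large $n$.*

*Proof.* We may assume $\mathbb EX=0$. Write $M=\bar X/2+F/(2nK)$ with $F=\sum_jD_jX_j$. Deleting $X_l$ gives

$$F-F^{(l)}=\sum_{j\in\mathcal N_l}X_j+\sum_{i:\,l\in\mathcal N_i}(X_l-X_{i^+}).\tag{3.9}$$

(a) By Stone's cone argument [6, Chapters 5 and 11], a point is among the $K+1$ nearest neighbors of at most $b=(K+1)C_0^d$ others, where $C_0$ is absolute. So (3.9) is a signed sum of at most $3b$ observations. As $l$ varies, each observation occurs at most $(K+2)b$ times in these sums. Lemma 3.1(c) and the Cauchy–Schwarz inequality give $\operatorname{Var}F\le3(K+2)b^2n\,\mathbb E\|X\|^2$, which proves (a).

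(b) We first find the norm of a neighbor, using the change of measure familiar from random coding. For $0<a<1$, let $P_a$ be the law of a pair $(x,y)$ in which $x$ is standard normal and, given $x$, the vector $y$ is normal with mean $ax$ and covariance $(1-a)I_d$. Its density with respect to the law of $(X,Y)$ is

$$k(x,y)=(1-a)^{-d/2}\exp\Big(\frac a2\|x\|^2-\frac{a\|x-y\|^2}{2(1-a)}\Big).$$

Under $P_a$, the variable $\log k$ has mean $\frac d2(a^2-a-\log(1-a))$. Choose $a$ so that this mean is $L-2L^{2/3}$. Then $a$ is bounded away from $1$, $da^2\asymp L$, and $\log k$ has variance $O(L)$.

By Chebyshev's inequality, for $x$ outside a set of probability $o(1)$,

$$P_a\big(ne^{-3L^{2/3}}\le k\le ne^{-L^{2/3}}\mid x\big)\ge\tfrac12.$$

For such $x$, the set $\{y:k(x,y)\ge ne^{-3L^{2/3}}\}$ is a ball centered at $x$ whose standard normal mass is at least $e^{L^{2/3}}/(2n)$. With probability tending to one, this ball around $X_1$ contains its $K+1$ nearest neighbors.

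The pair formed by $X_1$ and its neighbor of any given rank has density at most $n$ with respect to the law of $(X,Y)$. On the ball, this density is at most $e^{3L^{2/3}}k$. Under $P_a$, the vector $y$ is centered normal with covariance $vI_d$, where $v=1-a(1-a)$. Hence, for fixed $\epsilon\in(0,1)$,

$$P_a\big(|\|y\|^2-vd|>\epsilon ad\big)\le2n^{-c'\epsilon^2}.$$

It follows that each of the $K+1$ nearest neighbors of $X_1$ has squared norm $vd+o_P(ad)$.

Let $f(y)=y\,\mathbf 1\{\|y\|^2\le(1+v)d/2\}$ and $G=\sum_lf(X_l)$. Then $\mathbb Ef(X)=0$ and $\mathbb P(f(X)\ne0)\le n^{-2\alpha}$ for some $\alpha>0$ depending only on $c$. In particular, $\mathbb E\|G\|^2\le dn^{1-2\alpha}$. Since $F^{(l)}$ is independent of $f(X_l)$, equation (3.9) gives

$$\mathbb E\langle F,G\rangle=n\,\mathbb E\sum_{j\in\mathcal N_1}\Big(\langle X_j,f(X_1)\rangle+\langle X_j-X_{1^+},f(X_j)\rangle\Big).\tag{3.10}$$

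For a small constant $\delta>0$, we have $\mathbb P(\|X-Y\|^2\le\delta d)\le(e\delta/2)^{d/2}\le n^{-3}$. Thus, with probability tending to one, all squared distances in the sample exceed $\delta d$, $f(X_1)=0$, and every $j\in\mathcal N_1$ satisfies $f(X_j)=X_j$ and

$$\langle X_j-X_{1^+},X_j\rangle=\tfrac12\big(\|X_j-X_{1^+}\|^2+\|X_j\|^2-\|X_{1^+}\|^2\big)\ge\delta d/3.$$

The summands in (3.10) are bounded in absolute value by $3\max_i\|X_i\|^2$, whose $L^2$ norm is $O(d)$. Therefore $\mathbb E\langle F,G\rangle\ge nK\delta d/4$. Also $\mathbb E\langle\bar X,G\rangle\ge0$, so $\mathbb E\langle M,G\rangle\ge\delta d/8$. The Cauchy–Schwarz inequality now gives $\operatorname{Var}M\ge(\delta/8)^2n^{2\alpha}d/n$, which proves (b). □

We return to assumption (3.1) and study the expected value of $Z$. Let

$$s=r^{-1/2}(\sigma_1^3,\dots,\sigma_d^3).$$

For identically distributed features, $s$ is the unit vector along the diagonal. We need one more lemma.

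**Lemma 3.8.** *Uniformly over unit vectors $e$, real numbers $\lambda$ and $|t|\le\sqrt{2L}$,*

$$\log\mathbb E\exp\big(tS(X,Y)+\lambda\langle e,Y\rangle\big)\le\Big(\frac12+o(1)\Big)t^2-\frac{\gamma t\lambda}{\sqrt{\kappa+3}}\langle e,s\rangle+C\lambda^2.$$

*Proof.* The variable $\zeta=(2\xi'\xi-\xi^2+1)/\sqrt{\kappa+3}$ is sub-exponential, with mean $0$, variance $1$ and $\mathbb E[\zeta\xi]=-\gamma/\sqrt{\kappa+3}$. For small $|a|$ and all real $b$,

$$\log\mathbb E\exp(a\zeta+b\xi)\le\frac{a^2}2-\frac{\gamma ab}{\sqrt{\kappa+3}}+C(|a|^3+b^2).$$

For $|b|\le1$ this is Taylor's formula. For $|b|>1$ it follows from the Cauchy–Schwarz inequality, because $\xi$ is sub-Gaussian. Sum over the coordinates with $a=t\sigma_k^2/\sqrt r$ and $b=\lambda e_k\sigma_k$. The cubic terms total at most $C|t|^3/\sqrt r=o(t^2)$. □

**Theorem 3.9.** *Under (3.1),*

$$\mathbb E[Z]-\mathbb E[X]=-\gamma\sqrt{\frac{\log N}{2(\kappa+3)}}\;s+o\big(\sqrt{\log N}\big),$$

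*where the error is measured in the Euclidean norm.*

*Proof.* Let $(X^*,Y^*)$ be the pair $(X_i,X_j)$ chosen by Algorithm 1. Since $\mathbb EX^*=\mathbb EX=0$, we have $\mathbb EZ=\mathbb EY^*/2$. A union bound over the index of the neighbor shows that $(X^*,Y^*)$ has density at most $N$ with respect to the law of $(X,Y)$.

Put $t=\sqrt{2\log N}$ and $S^*=S(X^*,Y^*)$. With probability tending to one, $X^*$ is typical and, by (3.5), $U(X^*,Y^*)\le u_+$. On this event (3.4) gives $S^*\ge(1-o(1))t$. The density bound and Lemma 3.8 also give

$$\mathbb P(S^*\le-zt)\le\exp\big((1+o(1)-z)t^2\big),\qquad z>0.$$

So the negative part of $S^*/t$ is uniformly integrable, and $\mathbb ES^*\ge(1-o(1))t$.

By Jensen's inequality and the density bound,

$$t\,\mathbb ES^*+\lambda\langle e,\mathbb EY^*\rangle\le\log N+\log\mathbb E\exp\big(tS(X,Y)+\lambda\langle e,Y\rangle\big).$$

Insert Lemma 3.8 and $\log N=t^2/2$. The leading terms cancel, leaving

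$$\lambda\Big\langle e,\ \mathbb EY^*+\frac{\gamma t}{\sqrt{\kappa+3}}\,s\Big\rangle\le C\lambda^2+o(t^2).$$

Take $\lambda=\epsilon t$ and the supremum over $e$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. □

For i.i.d. skewed features, $\langle s,X\rangle$ is their standardized sum and has mean $0$ and variance $1$. Theorem 3.9 shows that its synthetic counterpart has an expected value that diverges.

For symmetric $\xi$ we have $\mathbb EZ=\mathbb EX$ exactly, but the loss of sample size alone is enough to harm classification. Let the minority and majority classes be normal with covariance $I_d$ and means $\mu$ and $0$, where $\|\mu\|>0$ is fixed. Let $K$ be fixed. Suppose that there are at least $n$ majority observations, independent of the minority sample, with mean $\bar X_0$ and covariance matrix $\hat\Sigma_0$.

We measure a rule $\mathbf 1\{\langle w,x\rangle>b\}$ by its balanced error, the average of its two class error rates. The optimal value is $\bar\Phi(\|\mu\|/2)$. After SMOTE, the nearest centroid rule uses $w=M-\bar X_0$. Linear discriminant analysis (LDA) uses

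$$w=\hat\Sigma^{-1}(M-\bar X_0),\qquad\hat\Sigma=\tfrac12\big(\hat\Sigma_0+\operatorname{Cov}(Z\mid X_1,\dots,X_n)\big).$$

Without SMOTE, the rules use the minority sample mean and covariance, and the threshold is placed at the midpoint of the two class means.

**Corollary 3.10.** *If $d=o(n)$, both rules without SMOTE have excess balanced error $O_P(d/n)$. After SMOTE, the following hold for every choice of threshold.*

(a) *If $n^{1/2}L^{1/4}\ll d\ll n$, the nearest centroid rule has balanced error at least $\frac12-o_P(1)$.*

(b) *If $L^4\ll d\le n^{1/4}$, then with probability at least $\frac12-o(1)$, LDA has excess balanced error at least $cd/(n^{1/2}L^{9/4})$.*

*Proof.* Without SMOTE, the means and the covariance matrix are estimated with error $O_P(\sqrt{d/n})$ [20, Section 4.7]. So $(w,b)$ is within that distance of the optimum $(\mu,\|\mu\|^2/2)$. The balanced error has zero gradient there and bounded Hessian nearby, which gives the first claim.

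If $w$ makes an angle $\vartheta$ with $\mu$, then for every threshold

$$\text{balanced error}\ \ge\ \bar\Phi\big(\|\mu\|(\cos\vartheta)_+/2\big)\ \ge\ \bar\Phi(\|\mu\|/2)+c\sin^2\vartheta.\tag{3.11}$$

Put $E=M-\mu-\bar X_0$. Here $n_*\asymp n^{1/2}L^{1/4}$, and Theorem 3.5 gives $\|E\|^2=(1+o_P(1))d/(4n_*)$. Applying an orthogonal matrix $O$ to the deviations of all observations from their class means shows that

$$(O\hat\Sigma O^\top,OE)\ \text{ has the same law as }\ (\hat\Sigma,E).\tag{3.12}$$

In case (a), $\|E\|\to\infty$ in probability and the direction of $E$ is uniform. Hence $\cos\vartheta\to0$ in probability for $w=\mu+E$, and (3.11) applies.

In case (b), we first bound $\hat\Sigma$. By convexity, with the weights in (2.1),

$$\operatorname{Cov}(Z\mid X_1,\dots,X_n)\preceq\sum_j\pi_j(X_j-\mu)(X_j-\mu)^\top.$$

Lemma 3.4 gives $\mathbb E\sum_j\pi_j^2=O(1/n_*)=o(d^{-2})$. So $\max_j\pi_j\le1/d$ with probability tending to one. In that case $(\pi_j)$ is a mixture of uniform distributions on sets of $d$ indices.

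A $d\times d$ standard normal matrix has norm at most $C(\sqrt d+z)$ with probability at least $1-2e^{-z^2}$ [20, Theorem 4.4.5]. Take $z^2=2dL$ and a union bound over the at most $n^d$ index sets. Since $\|\hat\Sigma_0-I_d\|=o_P(1)$, we obtain $\frac13I_d\preceq\hat\Sigma\preceq CL\,I_d$ with probability tending to one.

Let $\Pi$ be the projection onto $\mu^\perp$. By (3.12), the direction of $\hat\Sigma^{-1}E$ is uniform. With probability tending to one, therefore,

$$\|\Pi\hat\Sigma^{-1}E\|^2\ge\frac{cd}{n_*L^2},\qquad\|w\|\le C.$$

By (3.12) with $O=-I_d$, the inner product $\langle\Pi\hat\Sigma^{-1}\mu,\Pi\hat\Sigma^{-1}E\rangle$ is nonnegative with probability at least $1/2$. In that case $\|\Pi w\|\ge\|\Pi\hat\Sigma^{-1}E\|$. Thus $\sin^2\vartheta\ge cd/(n_*L^2)$ with probability at least $\frac12-o(1)$, and (3.11) proves (b). □

## 4. Conclusion

The preservation of the mean that holds for SMOTE on the line does not extend to high dimensions. A small fraction of the observations serves as neighbors for most of the sample, and two moments of the features measure the consequences. The kurtosis reduces the effective sample size to $K(n/K)^{2/(\kappa+1)}$, up to a logarithmic factor. The skewness moves the mean by a distance of order $\sqrt{\log(n/K)}$. Even for normal classes, this can raise the error of a standard classifier from the optimal value to one half.

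For the mean, both effects come from the unequal in-degrees in (2.1). A neighbor rule that uses every observation equally often reproduces the sample mean exactly, which suggests a natural requirement for variants of SMOTE.

Our exact formulas assume independent sub-Gaussian components and an effective dimension larger than $\log^4n$. For normal data with $d$ between $\log n$ and $\log^4n$, we have proved a polynomial loss but have not identified its exponent. That exponent, features with heavier tails or stronger dependence, and the effect on nonlinear classifiers remain to be studied.
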